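# How Many Examples Confirm Reliability in a Post Class?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample may be consistent with a Post class even though the population from which it was drawn is far from every function in the class. The number of random examples needed to exclude this possibility is determined, up to a subexponential factor, for the classes in which any μ positive cases must agree on one of n attributes. It is $2^{n/2+o(n)}$ for μ = 2 and $\gamma^{n+o(n)}$ for every fixed μ ≥ 3, where $\gamma=(27/4)^{2/9}\approx1.529$. The bounds do not depend on how many values an attribute can take. The dependence on accuracy and confidence is also found. It is shown that 1, $\sqrt2$ and γ are the only bases which occur in Post's lattice.

## 1 Introduction

The consistency problem for a class C asks whether some function in C agrees with given sets T and F of true and false examples. When the examples are drawn at random from a population, a negative answer shows that the underlying rule is not in C. A positive answer may show only that the sample was too small. The sample size at which it becomes informative is the subject of distribution-free testing from examples [2], [12].

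Shmulevich and Gabbouj [16] proposed the Post classes $F_8^\mu$ and $F_7^\mu$ as hypothesis spaces with an adjustable degree of *reliability* μ. They solved the consistency problem in polynomial time for fixed μ, and they stressed that reliability is not *confidence* in the PAC sense. In this paper, we ask how the two are related: how many examples must pass their test before we can be confident that the population itself is nearly reliable? For fixed μ ≥ 3, small accuracy parameter ε and failure probability $e^{-L}$, the answer is

$$\frac{2^{\pm O(\sqrt n)}}{\varepsilon}\Big(\gamma^nL^{1/3}+2^{n/2}L^{1/2}+L\Big),\qquad \gamma=(27/4)^{2/9}.$$

For μ = 2, the first term is absent.

The best earlier upper bound known to us comes from the birthday lemma for hypergraphs of Chen, Fei and Patel [5]. For fixed μ and L, it gives $O(|X|^{1-1/\mu}/\varepsilon)$ examples on a domain X. On the n-cube, this is essentially optimal for μ = 2, and a similar bound for monotone functions appears in [2]. However, its base is 1.587 for μ = 3, tends to 2 with μ, and equals $q^{1-1/\mu}$ for q-valued attributes. We replace all these bases by the optimal ones.

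Several neighboring problems have been studied. The case μ = 2 was considered under uniform distributions, with queries, in [4] and [13]. Sample-size exponents for forbidden subgraphs were obtained in [9]. Efficient construction of consistent formulas throughout Post's lattice is treated in [3].

Our upper bound is a birthday theorem for polynomials. It combines the degree-splitting idea of Croot, Lev and Pach [7] and Ellenberg and Gijswijt [8] with a telescoping sum like that of Smolyak [17]. The lower bound uses a construction of Coppersmith and Winograd [6], which Fu and Kleinberg [11] brought into property testing. The same two lines of work meet in the triangle removal theorem of Fox and Lovász [10].

Section 2 fixes the notation, Section 3 interprets the question in terms of diagnosis, and Section 4 contains the results and their proofs.

## 2 Definitions and notation

We consider two encodings of a case with n attributes. The plain encoding has domain $X_1=E^n=\{0,1\}^n$. For q ≥ 2, the encoding of [16] spends one bit on each of the q values of each attribute. Its domain $X_q\subset E^{qn}$ consists of the vectors with exactly one 1 in each of n blocks of length q.

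Let μ ≥ 2. A *conflict* is a μ-tuple of vectors, not necessarily distinct, having no common unit coordinate. The class $F_8^\mu$ consists of the functions whose on-set contains no conflict. The class $F_8^\infty$ consists of those whose entire on-set has a common unit coordinate. The monotone members of these classes form $F_7^\mu$ and $F_7^\infty$. Results for the dual classes $F_4$ and $F_3$ follow by complementing all bits and labels.

An *inversion* is a pair $v\in T$, $u\in F$ with $v\preceq u$ coordinatewise. Disjoint sets T and F have an extension in $F_8^\mu$ exactly when T contains no conflict. They have one in $F_7^\mu$ exactly when, in addition, there is no inversion [16]. The indicators of T and of its upward closure are the respective extensions.

**Definition 1** *A population is a distribution D on $X_q$ together with a labeling $f:X_q\to\{0,1\}$. Its distance from C is $\min_{g\in C}D\{v:f(v)\ne g(v)\}$, and it is ε-far if this is at least ε. The consistency test draws independent labeled examples and accepts if they have an extension in C.*

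**Definition 2** *For $0<\varepsilon\le1$ and $L\ge2$, let $m(C)$ be the least positive sample size at which the consistency test accepts each ε-far population with probability at most $e^{-L}$. Let $m^*(C)$ be the least positive sample size at which some randomized procedure, given the sample and also D, distinguishes distance 0 from distance at least ε with error probability at most $e^{-L}$.*

Clearly $m^*(C)\le m(C)$. Let H be the binary entropy function, so that $\log_2\gamma=\frac23H(\frac13)$. For every integer s ≥ 2,

$$(1-1/s)\,H(1/s)\le\log_2\gamma. \tag{1}$$

Indeed, for s = 2, …, 6 the left side is approximately 0.5, 0.6122, 0.6085, 0.5775 and 0.5417, and for s ≥ 7 it is below $H(1/7)<0.6$. Put

$$\Lambda=\begin{cases}\max\{L,\ 2^{n/2}L^{1/2}\},&\mu=2,\\ \max\{L,\ 2^{n/2}L^{1/2},\ \gamma^nL^{1/3}\},&\mu\ge3.\end{cases}$$

A *transversal* of a family of tuples is a set containing an entry of each tuple.

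We use two standard estimates. By Chernoff's bounds, a Poisson variable or a sum of independent indicators with mean λ is at most λ/2 with probability at most $e^{-\lambda/8}$, and at least 2λ with probability at most $e^{-\lambda/3}$.

Next, suppose that the elements v of a finite set are kept independently with probabilities $p_v>0$, and write $p(S)=\prod_{v\in S}p_v$. For any distribution Q on nonempty subsets, the probability that no set in its support is kept entirely is at most

$$e^{-1/(2\Delta)},\qquad \Delta=\sum_{U\cap U'\ne\emptyset}\frac{Q(U)Q(U')}{p(U\cap U')}. \tag{2}$$

The sum is over ordered pairs, including $U=U'$. This is Janson's inequality [14] with each U counted with weight $Q(U)/p(U)$. The weighted form follows from the usual one by repeating sets and passing to a limit.

## 3 Reliability and confidence in diagnosis

In the application of [16], a vector describes a tumor and its label says whether the tumor is malignant. Reliability requires any μ malignant cases to agree on some attribute. Suppose that a clinic's records meet this requirement. One would like to conclude that some reliable rule classifies all but an ε fraction of the whole population correctly.

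This conclusion can fail for very large samples. Let D be uniform on $E^n$ and let every case be malignant. A reliable rule rejects at least one vector from each complementary pair, so it errs on at least half of the population. Yet m cases contain a conflict with probability at most $m^\mu(1-2^{-\mu})^n$. The required sample is therefore exponential, and the question is the base.

One might expect the base to increase with μ, since a conflict can then require the coincidence of more cases. One might also expect it to increase with q. Indeed, for q ≥ 2 the class $F_7^\mu$ shatters the $q^{n-1}$ cases having a given first attribute, so learning a rule takes $\Omega(q^{n-1})$ examples.

Neither expectation is correct. The base stops growing at μ = 3, and the attributes may be measured arbitrarily finely without affecting it.

## 4 Sample sizes for $F_8$, $F_7$, $F_4$, and $F_3$

We begin with the upper bound. All implied constants in this section are absolute.

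**Theorem 3** *For all $n,q\ge1$ and $\mu\ge2$, both $m(F_8^\mu)$ and $m(F_7^\mu)$ are $O(\mu^3n^3\Lambda/\varepsilon)$.*

We derive this from a statement in which the size of the domain plays no role.

**Theorem 4** *Let $P(x^1,\dots,x^\mu)$ be a polynomial over a field $\mathbb F$ in μ groups of n variables, of degree at most 1 in each variable and of total degree at most n. Let $X\subseteq\mathbb F^n$ be finite, and call a tuple in $X^\mu$ a witness if P is nonzero on it. Let D be a distribution on $X\cup\{*\}$ under which every transversal of the witnesses has mass at least ε.*

*If $m\ge257\mu^3(n+1)^3\Lambda/\varepsilon$, then m independent draws from D include all entries of some witness with probability at least $1-e^{-L}$.*

The proof first finds many witnesses in auxiliary random lists of different lengths, and then thins the lists to a small sample. It needs three lemmas. The first two are standard fractional matching and sample compression arguments.

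**Lemma 5** *Let w be a distribution on a finite set V, and suppose that every transversal of $\mathcal G\subseteq V^\mu$ has mass at least η > 0. Then there is a distribution on $\mathcal G$ whose μ marginals have average at most $w/\eta$ at every point.*

**Proof.** Give the tuples nonnegative weights of maximum total τ, subject to the load of each v, counted with multiplicity, being at most $w(v)$. The fully loaded points form a transversal, since otherwise some weight could be increased. Hence $\mu\tau\ge\eta$. Divide the weights by τ. ■

**Lemma 6** *Let $a\ge4$, $K=64a^2$ and $\phi:X\to\mathbb F^r$. Draw a list of $N\ge Kr$ independent points from a distribution π on X. With probability at least $1-e^{-N/(32a)}$, the following holds: whenever fewer than $N/(4a)$ entries are deleted, the span W of the images of the others satisfies $\pi\{x:\phi(x)\notin W\}<1/a$.*

**Proof.** Every such W is the span $W_I$ of the images at some set I of r positions, and only deleted entries can have images outside it.

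Fix I and condition on its entries. If $\pi\{\phi\notin W_I\}\ge1/a$, then the number of entries with images outside $W_I$ is binomial with mean at least $N/(2a)$. It is below $N/(4a)$ with probability at most $e^{-N/(16a)}$. The number of sets I is at most

$$(eN/r)^r\le e^{N\ln(eK)/K}\le e^{N/(32a)},$$

because $\ln(64ea^2)\le2a$ for $a\ge4$. A union bound finishes the proof. ■

For $0\le k\le n$, let $\phi_k(x)$ be the vector of monomials $x_A=\prod_{i\in A}x_i$ with $|A|\le k$. Its length is $r_k=\sum_{i\le k}\binom ni$. The next lemma is the main step. It moves all entries of a witness into prescribed sets while making them share a single degree budget.

**Lemma 7** *Let $Y_0,\dots,Y_n\subseteq X$, and let $(x^1,\dots,x^\mu)$ be a witness such that $\phi_k(x^j)\in\operatorname{span}\phi_k(Y_k)$ for all j and k. Then there is a witness $(y^1,\dots,y^\mu)$ with $y^j\in Y_{k_j}$ for some indices satisfying $k_1+\dots+k_\mu\le n$.*

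**Proof.** For functions $\alpha_1,\dots,\alpha_\mu:X\to\mathbb F$, define the multilinear form

$$P[\alpha_1,\dots,\alpha_\mu]=\sum_{y\in X^\mu}\alpha_1(y^1)\cdots\alpha_\mu(y^\mu)P(y).$$

Call $\sum_x\alpha(x)x_A$ the A-moment of α. Expanding P into monomials writes this form as a linear combination of products. Each product contains one $A_j$-moment of each $\alpha_j$, where $\sum_j|A_j|\le n$.

By hypothesis, there is a function $\alpha_{j,k}$ supported on $Y_k$ whose A-moment equals $x^j_A$ whenever $|A|\le k$. Put $\alpha_{j,-1}=0$ and $\beta_{j,k}=\alpha_{j,k}-\alpha_{j,k-1}$. The moments of $\beta_{j,k}$ with $|A|<k$ vanish. Moreover,

$$0\ne P(x^1,\dots,x^\mu)=P[\alpha_{1,n},\dots,\alpha_{\mu,n}]=\sum_{0\le k_1,\dots,k_\mu\le n}P[\beta_{1,k_1},\dots,\beta_{\mu,k_\mu}].$$

If $\sum k_j>n$, then every monomial of P has $|A_j|<k_j$ for some j, so the corresponding term is zero. Thus some term with $\sum k_j\le n$ is nonzero, and the product of the supports of its arguments contains a witness. The support of $\beta_{j,k_j}$ lies in $Y_{k_j}\cup Y_{k_j-1}$, where $Y_{-1}=\emptyset$. Lowering indices where necessary gives the claim. ■

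**Proof of Theorem 4.** Apply Lemma 5 to the witnesses, and let π be the average marginal. Then $\pi\le D/\varepsilon$. Also, every set of π-mass less than 1/μ is avoided by some witness, since the expected number of entries in that set is less than 1. We work with π and return to D at the end. Put

$$a=\mu(n+1),\quad K=64a^2,\quad M=\lceil\mu K\Lambda\rceil,\quad N_k=\max\{M,Kr_k\}.$$

*The lists.* For each k = 0, …, n, independently draw a list of $N_k$ points from π. The conclusion of Lemma 6 holds for every list, with $\phi=\phi_k$, except with probability

$$(n+1)e^{-M/(32a)}\le(n+1)e^{-8(n+1)L}\le e^{-8L}.$$

Fix lists for which it holds. A position v in list k is said to have *level* k. Write $N(v)=N_k$ and give v mass $1/((n+1)N(v))$. Let $\mathcal G$ consist of the μ-tuples of positions whose entries form a witness and whose levels sum to at most n.

Delete any set of positions of mass less than $\eta=1/(4a(n+1))$. List k loses fewer than $N_k/(4a)$ entries; let $Y_k$ be the set of those remaining. The points x with $\phi_k(x)\notin\operatorname{span}\phi_k(Y_k)$ for some k have π-mass less than $(n+1)/a=1/\mu$. Some witness avoids them, so Lemma 7 gives a tuple of $\mathcal G$ avoiding the deleted positions.

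Every transversal of $\mathcal G$ therefore has mass at least η. By Lemma 5, there is a random tuple of $\mathcal G$ whose set U of positions satisfies

$$\Pr[v\in U]\le\frac{4\mu a}{N(v)}\le\frac{K}{32N(v)}\qquad\text{for every }v. \tag{3}$$

*Thinning.* Keep each position v independently with probability $p_v=M/N(v)$. Omit from U the positions with $p_v=1$, and let Q be the distribution of the resulting set. Every remaining position of level k has $N(v)=Kr_k$. If Q gives positive mass to the empty set, a witness is kept with certainty. Otherwise we apply (2), where

$$\Delta\le\max_{U:\,Q(U)>0}\ \sum_{\emptyset\ne S\subseteq U}\frac{\Pr_{U'\sim Q}[S\subseteq U']}{p(S)}.$$

Let S have levels $k_1\le\dots\le k_s$. Applying (3) to a position of the highest level gives

$$\frac{\Pr[S\subseteq U']}{p(S)}\le\frac1{32}\Big(\frac KM\Big)^s\prod_{i<s}r_{k_i}\le\frac{1}{32(\mu\Lambda)^s}\prod_{i<s}r_{k_i}. \tag{4}$$

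We claim that the last product is at most $\Lambda^s/L$. This is clear for s = 1. For s ≥ 2, the levels sum to at most n, so $k_1,\dots,k_{s-1}$ are at most n/2 and have mean at most n/s. The bound $r_k\le2^{nH(k/n)}$ for $k\le n/2$ and the concavity of H yield

$$\prod_{i<s}r_{k_i}\le2^{n(s-1)H(1/s)}.$$

For s = 2, this is $2^n\le\Lambda^2/L$. For $3\le s\le\mu$, it is at most $\gamma^{ns}\le\Lambda^s/L$ by (1). This proves the claim, and (4) now gives

$$\Delta\le\frac1{32L}\sum_{s=1}^{\mu}\binom\mu s\mu^{-s}\le\frac1{16L}.$$

Hence the kept entries include a witness except with probability $e^{-8L}$.

*Returning to D.* The expected number of kept positions is $(n+1)M$. Their number exceeds $m_0=2(n+1)M$ with probability at most $e^{-M/3}\le e^{-8L}$. The positions were chosen independently of their entries. Without conditioning on the lists, the kept entries are therefore independent draws from π, given the positions. It follows that $m_0$ independent draws from π include a witness except with probability $3e^{-8L}$.

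Finally, write $D=\varepsilon\pi+(1-\varepsilon)D'$. Since $2m_0\le257a^3\Lambda\le\varepsilon m$, at least $m_0$ of the m draws come from the component π, except with probability $e^{-m_0/4}\le e^{-8L}$. The total failure probability is at most $4e^{-8L}\le e^{-L}$. ■

**Proof of Theorem 3.** Represent every negative example by $*$. For q = 1, represent a positive example by its complement $x\in\{0,1\}^n$. For q ≥ 2, represent it by its vector of attribute values $x\in\{0,\dots,q-1\}^n$. Over the rationals, take respectively

$$P=\prod_{i=1}^n\sum_{j=1}^{\mu}x_i^j\qquad\text{and}\qquad P=\prod_{i=1}^n\sum_{j=1}^{\mu-1}q^{j-1}(x_i^j-x_i^\mu).$$

In the first case, factor i vanishes exactly when all μ examples have a 1 in coordinate i. In the second, it vanishes exactly when they agree on attribute i, by uniqueness of base-q expansions. Thus the witnesses are the conflicts among positive examples. Removing a transversal from $f^{-1}(1)$ leaves the on-set of a function in $F_8^\mu$. In an ε-far population, every transversal therefore has mass at least ε, and Theorem 4 applies.

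For q ≥ 2, the domain is an antichain, so $F_7^\mu$ and $F_8^\mu$ have the same restrictions to it. For q = 1, removing a transversal of the conflicts and one of the inversions leaves data with an extension in $F_7^\mu$. In a population ε-far from $F_7^\mu$, one of these two families thus has no transversal of mass below ε/2.

Conflicts have just been treated. For inversions, map each positive v to $(v,1,0)$ and each negative u to $(\bar u,0,1)$, where $\bar u$ is the complement of u. The inversions become exactly the conflicts for μ = 2 in $E^{n+2}$, and Theorem 4 applies again. ■

We next show that all the terms in Λ are necessary.

**Theorem 8** *If $q\ge1$, $n\ge\mu+3$ and $\varepsilon\le1/(8\mu)$, then both $m^*(F_8^\mu)$ and $m^*(F_7^\mu)$ are at least $2^{-O(\mu+\sqrt n)}\Lambda/\varepsilon$.*

**Proof.** Fix $s\in\{2,3\}$ with $s\le\mu$, and let $k=\lfloor(n-\mu)/s\rfloor$.

*Isolated partitions.* We need

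$$N\ge2^{skH(1/s)-O(\sqrt k)} \tag{5}$$

ordered partitions $(A_t^1,\dots,A_t^s)$, $1\le t\le N$, of $\{1,\dots,sk\}$ into k-sets, such that $A_{t_1}^1,\dots,A_{t_s}^s$ cover this set only if $t_1=\dots=t_s$. For s = 2, take all ordered partitions into two k-sets.

For s = 3, we recall the argument of [6]. Let $b=\binom{2k}k$ and choose a prime p with $6b\le p\le12b$. By Behrend's theorem [1], there is a set $R\subseteq\mathbb Z_p$ of size at least $p2^{-O(\sqrt k)}$ in which $h_1+h_2=2h_3$ implies $h_1=h_2=h_3$. Choose $c_1,c_2,w_1,\dots,w_{3k}\in\mathbb Z_p$ independently and uniformly. With $w(A)=\sum_{i\in A}w_i$, put

$$h_1(A)=c_1+w(A),\quad h_2(A)=c_2+w(A),\quad h_3(A)=\big(c_1+c_2+w(\bar A)\big)/2.$$

A partition *survives* if $h_j(A^j)\in R$ for j = 1, 2, 3. This is equivalent to $h_1(A^1)=h_2(A^2)\in R$, which has probability $|R|/p^2$ for every fixed w.

Call two distinct partitions *neighbors* if they have the same jth part for some j. If two neighbors both survive, their first parts have equal w-values, and so do their second parts. At least one of these equations is nontrivial, so joint survival has probability at most $|R|/p^3$.

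Each of the $\binom{3k}kb$ partitions has fewer than 3b neighbors. It therefore survives without a surviving neighbor with probability at least $|R|/(2p^2)$. For some outcome, there are at least $\binom{3k}k|R|/(24p)$ such partitions, which gives (5). A covering triple assembled from their first, second and third parts is itself a surviving partition, so it equals each partition that supplied a part.

*The populations.* Split the other $n-sk\ge\mu$ coordinates into nonempty sets $B_1,\dots,B_\mu$. For $j\le s$, let $v_t^j\in E^n$ have zero set $A_t^j\cup B_j$. For $s<j\le\mu$, let $v^j$ have zero set $B_j$. These vectors form an antichain.

Put $\theta=8\varepsilon\le1/\mu$. Give mass θ/N to each $v_t^j$, mass θ to each $v^j$, and the remaining mass to the all-ones vector. A conflict in this support needs a zero in every $B_j$. Up to order, the conflicts are therefore exactly

$$(v_t^1,\dots,v_t^s,v^{s+1},\dots,v^\mu),\qquad 1\le t\le N.$$

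Each has exactly one zero in every coordinate. Consequently, reading the bits as two attribute values embeds the construction in $X_q$, for any q ≥ 2, with the same conflicts.

Label the $v^j$ and the all-ones vector by 1. Call $\{v_t^1,\dots,v_t^s\}$ a *group*, and call a group *positive* if all its labels are 1. With no positive group, the population has distance 0 from both classes. With at least N/8 positive groups, it is ε-far from both, because a function in $F_8^\mu$ must err on some $v^j$ or within every positive group.

*Indistinguishability.* Suppose that a procedure succeeds with m examples. Compare the labeling that is 1 everywhere with the one that is 0 exactly on the vectors $v_t^1$. They differ on mass θ ≤ 1/2, so $2e^{-L}\ge(1-\theta)^m\ge e^{-2\theta m}$. Hence

$$\theta m\ge L/4. \tag{6}$$

We claim also that

$$\theta m\ge N^{1-1/s}L^{1/s}/128. \tag{7}$$

If $N\le32L$, this follows from (6). Assume $N>32L$ and put $z=16\theta m/N$. If $z\ge1/2$, then (7) is immediate, so assume $z<1/2$.

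Label the groups independently in one of two ways: each uniformly among the patterns with an odd number of zeros, or each uniformly among those with an even number. The odd experiment never produces a positive group. In the even experiment, each group is positive with probability at least 1/4, so the population is ε-far except with probability $e^{-N/32}\le e^{-L}$.

In both experiments, the labels of any proper subset of a group are uniform. Let ρ be the probability that no group is sampled in full. On this event, the two experiments give identically distributed observations, so $\rho\le3e^{-L}$.

Now draw a Poisson number of examples with mean 16m. The vectors $v_t^j$ appear independently, each with probability at most z. Fewer than m examples are drawn with probability at most $e^{-2m}$, which is at most $e^{-L}$ by (6). Therefore

$$e^{-2Nz^s}\le(1-z^s)^N\le\rho+e^{-L}\le4e^{-L}.$$

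Since $L\ge2$, we get $z^s\ge L/(8N)$, which implies (7). Combining (5), (6) and (7) for the admissible values of s, and using $sk\ge n-\mu-2$, proves the theorem. ■

Best-fit extensions were suggested for further study in [16]. The same function Λ determines how quickly their errors become visible. Let Z be the least number of sample items, counted with multiplicity, misclassified by a function in C.

**Theorem 9** *Let C be $F_8^\mu$ or $F_7^\mu$, assume the hypotheses of Theorem 8, and let $L\ge2$ be an integer. The least sample size at which $\Pr[Z\ge L]\ge1/2$ for every ε-far population lies between $2^{-O(\mu+\sqrt n)}\Lambda/\varepsilon$ and $O(\mu^3n^3\Lambda/\varepsilon)$.*

**Proof.** Let $m_1\ge2L$ be a sample size supplied by Theorem 3 for failure probability $e^{-2L}$. Replacing L by 2L at most doubles Λ. Draw $2m_1$ examples and select a random half. If $Z\le L$, this half avoids all errors of a fixed best-fit extension with probability at least

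$$\prod_{i=0}^{L-1}\frac{m_1-i}{2m_1-i}\ge3^{-L},$$

and it then passes the consistency test. Hence $\Pr[Z\le L]\le3^Le^{-2L}<1/2$.

For the lower bound, use the populations of Theorem 8 with every label equal to 1. Discarding the copies of $v_t^1$ in every fully sampled group restores consistency. Thus

$$\mathbb EZ\le\min\{\theta m,\ (\theta m)^s/N^{s-1}\}.$$

We must have $\mathbb EZ\ge L/2$, and (5) gives the bound. ■

Finally, consider all Post classes, with q = 1, L = 2 and ε fixed and sufficiently small. By Post's classification [15], every closed class is of one of two kinds. Classes of the first kind consist only of linear functions, only of conjunctions and constants, or only of disjunctions and constants. They have at most $2^{n+1}$ members in n variables, so $O(n/\varepsilon)$ examples suffice by a union bound.

Up to duality, classes of the second kind are obtained by imposing none, one or both of the conditions $g(0,\dots,0)=0$ and $g(1,\dots,1)=1$ on a class in the list below. These conditions do not affect the base. Correcting a function at the endpoints where the smaller class prescribes its value puts it in that class. So a population ε-far from the smaller class is either ε/2-far from the listed one or has mass at least ε/2 on wrongly labeled endpoints. Also, the distance-0 populations in our lower bounds have extensions satisfying both conditions.

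1. *All functions, and $F_8^\infty$.* The first class is trivial. In a population ε-far from the second, each coordinate vanishes on positive examples of mass at least ε. Thus $O(\log(2n)/\varepsilon)$ examples suffice, and the base is 1.

2. *Monotone functions, and $F_7^\infty$.* The treatment of inversions in Theorem 3, together with item 1, gives base at most $\sqrt2$. For the lower bound, use as groups the pairs $(1,0,u)\prec(1,1,u)$, with u in a middle layer of $E^{n-2}$. Equal labels within every pair extend to $F_7^\infty$. Random unequal labels make each pair an inversion with probability 1/2. The proof of (7), with s = 2 and the parities exchanged, gives base $\sqrt2$.

3. *Self-dual functions, and monotone self-dual functions.* For the first class, the obstructions are complementary pairs with equal labels. For each label, these are the conflicts with μ = q = 2. The on-sets of the second class are the maximal intersecting families, so an extension exists exactly when $T\cup\{\bar u:u\in F\}$ has no conflict with μ = 2. In both cases, Theorem 4 gives base at most $\sqrt2$. Conversely, the groups of Theorem 8 for μ = 2 are complementary pairs. Their odd labelings extend to monotone self-dual functions, and their even labelings are ε-far from all self-dual functions. The base is $\sqrt2$.

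4. *$F_8^\mu$ and $F_7^\mu$ with finite μ.* Theorems 3 and 8 give base $\sqrt2$ for μ = 2 and γ for μ ≥ 3.

We have thus proved the following classification.

**Theorem 10** *Let q = 1 and L = 2. For every Post class C and every sufficiently small fixed ε > 0, the quantities $m(C)^{1/n}$ and $m^*(C)^{1/n}$ have a common limit, equal to 1, $\sqrt2$ or γ. The limit is γ exactly for $F_8^\mu$ and $F_7^\mu$ with $3\le\mu<\infty$, their subclasses defined by $g(1,\dots,1)=1$, and the duals of these classes.*

## 5 Conclusion

We have determined the exponential growth of the sample size at which consistency with a Post class becomes evidence about a population. For the reliability classes of [16], the base is $\sqrt2$ when μ = 2 and $(27/4)^{2/9}$ for every larger fixed μ, however many values the attributes take. The base stops growing because the members of a conflict share one degree budget. Under this budget, (1) shows that a coincidence of three cases is the hardest to observe.

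For fixed μ ≥ 3, our upper and lower bounds still differ by a factor $2^{O(\sqrt n)}$, which comes from Behrend's construction. It would also be of interest to find the base when the tester may ask an expert to label cases of its own choosing.
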